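# Invariant Means and Invariant Separation without Dedekind Completeness, with Applications to Vector Programming and Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Invariant separation theorems are usually proved by averaging a non-invariant solution. We determine when, under an algebraic interior condition, a separating functional with values in a partially ordered vector space $R$ can always be replaced by an invariant one. For an infinite group $G$ and a nonzero positive cone, this happens exactly when $G$ is amenable and $R$ has a compactness property which involves only the cardinality of $G$. For Riesz spaces and amenable $G$, Dedekind $\kappa$-completeness with $\kappa\ge|G|$ is sufficient on domains of dimension $\kappa^+$, but in general not of dimension $\kappa^{++}$. As applications, we characterize the existence of invariant Kuhn-Tucker multipliers, and we prove that a Banach space is 1-complemented in its bidual if it admits a norm-one invariant mean on some infinite group whose cardinality is at least the density of the space.

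**Keywords:** Partially ordered vector space; Amenability; Vector-valued invariant mean; Separation theorem; Kuhn-Tucker theorem; Complementation in the bidual.

## 1. Introduction

Extension and sandwich theorems for operators invariant under a semigroup $G$, with values in an ordered vector space $R$, have been studied by several authors (see for instance [1-3]). Boccuto [4] treats convex subinvariant operators and derives results on separation and vector programming. His method has two steps. One first finds a linear operator which solves the problem without invariance. One then averages it with an $R$-valued invariant mean, which exists by a theorem of Chojnacki [2] when $G$ is right amenable and $R$ is Dedekind complete.

Both hypotheses are necessary for the resulting theorems (see [4, Remark 4.3] and [3, 5]). But the necessity of Dedekind completeness comes from the first step, in which $G$ plays no role. So we ask what the second step needs by itself: *for which $G$ and $R$ does the existence of a separating operator imply the existence of an invariant one?*

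The closest earlier work concerns means with values in a Banach space $Y$. Bustos Domecq [6] and Kania [7] showed that such a mean on a suitable idempotent semigroup makes $Y$ complemented in $Y^{**}$. Answering a question of Castillo, Goucher and Kania [8] obtained the same conclusion from the free abelian group of rank $|Y^{**}|$. Łukasik [9] extended this to torsion-free commutative cancellative semigroups whose rank is the density of $Y^{**}$. For separable $Y$ with the metric approximation property, a norm-one Banach limit is known to give a norm-one projection (see [10] and [8, Section 1]).

In this paper we prove that the algebraic structure of an infinite amenable group is irrelevant to these questions: only its cardinality matters. Theorem 3.2 answers our question for all infinite cancellative semigroups and all $R$ with a nonzero positive cone. Theorem 3.3 shows that a mean on a single group of cardinality at least $|R|$ gives means on all right amenable semigroups, and so identifies the exact class of ranges for which Chojnacki's theorem holds. Theorem 3.4 gives the sharp dimension bound for Dedekind $\kappa$-complete Riesz spaces. In Section 4 we treat Kuhn-Tucker multipliers, extend the results of [8, 9] to arbitrary groups of sufficient cardinality, and remove the approximation property from the result on norm-one Banach limits.

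## 2. Preliminaries

All vector spaces are real, and dimension means algebraic dimension. Throughout, $R$ is a partially ordered vector space with $R^+\neq\{0\}$, and $\kappa$ is an infinite cardinal. We say that $R$ is *Archimedean* iff $x\le0$ whenever $u\in R^+$ and $nx\le u$ for all $n\in\mathbb N=\{1,2,\dots\}$. A Riesz space is *Dedekind $\kappa$-complete* iff every nonempty subset which is bounded above and has cardinality at most $\kappa$ has a supremum. Such a space is Archimedean.

For a nonempty set $I$, let $l_b(I,R)$ be the space of order bounded functions from $I$ to $R$. An *$R$-mean* on $I$ is a positive linear map $m:l_b(I,R)\to R$ which sends each constant function to its value. A set $E\subset I$ is *null* iff $m(u1_E)=0$ for all $u\in R^+$. Subsets and finite unions of null sets are null, and

$$f\le y\ \text{ outside a null set }E\quad\Longrightarrow\quad m(f)\le y. \tag{1}$$

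Indeed, $E\ne I$, so $a\le f\le b$ gives $f\le y+(b-a)1_E$.

Let $G$ be a semigroup and put $f_h(g)=f(gh)$. A mean on $G$ is *invariant* iff $m(f_h)=m(f)$ for all $f$ and $h$. We call $G$ *right amenable* iff it has an invariant $\mathbb R$-mean. A subset $E$ of a group is *weakly wandering* iff there is a sequence $(k_n)$ in the group with the sets $Ek_n$ pairwise disjoint.

Let $\Phi_\kappa$ be the set of finite subsets of $\kappa$, directed by inclusion. A *$\kappa$-limit* in $R$ is an $R$-mean $\Lambda$ on $\Phi_\kappa$ for which every set $\{s:\alpha\notin s\}$, $\alpha<\kappa$, is null. By (1), $\Lambda(x)\le y$ whenever $x(s)\le y$ eventually.

We use two classical theorems.

* (Day [11]) If $G$ is right amenable, then for every finite $F\subset G$ and $\varepsilon>0$ there is a finitely supported probability $\nu$ on $G$ with $\|\nu h-\nu\|_1<\varepsilon$ for $h\in F$. Here $\nu h$ is the image of $\nu$ under $g\mapsto gh$.
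* (Ore, see [12, Section 1.10]) A cancellative semigroup with $Gg\cap Gh\ne\emptyset$ for all $g,h$ embeds in a group.

By the first theorem, a right amenable $G$ with $|G|\le\kappa$ has finitely supported probabilities $\nu_s$, $s\in\Phi_\kappa$, with

$$\lim_s\|\nu_sh-\nu_s\|_1=0\qquad\text{for every }h\in G. \tag{2}$$

A *box* is a nonempty product $Q=\prod_{i\in I}[a_i,b_i]$ of order intervals of $R$, where $I$ is any set. A *polyhedral subset* of $Q$ is the set of all $v\in Q$ satisfying a given family, of any size, of inequalities

$$t_1v_{i_1}+\dots+t_nv_{i_n}\le y\qquad(t_j\in\mathbb R,\ y\in R).$$

We say that $R$ is *$\kappa$-compact* iff, in every box, any family of at most $\kappa$ polyhedral subsets with the finite intersection property has a common point.

Let $G$ act linearly on a vector space $X$, and on $X\times R$ by $g(x,y)=(gx,y)$. As in [4], $P_X$ is the projection onto $X$ and $Z^{(0)}$ is the algebraic interior of $Z\subset X$. A pair of $G$-invariant sets $A,B\subset X\times R$ is *admissible* iff $0\in(P_X(A-B))^{(0)}$. A linear map $L:X\to R$ *separates* the pair iff there is $u_0\in R$ with

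$$L(x)-y\le u_0\ \text{ on }A,\qquad L(x)-y\ge u_0\ \text{ on }B. \tag{3}$$

We say that *symmetrization holds on $X$* iff every admissible pair separated by some linear map is also separated by a linear map $L$ with $L(gx)=L(x)$ for all $g$ and $x$.

## 3. The Main Results

We start with a combinatorial property of all infinite groups. The transfinite normal form in its proof is known from the combinatorics of groups (see for example [13]).

**Theorem 3.1.** *Let $G$ be a group of infinite cardinality $\kappa$. There is a map $\sigma:G\to\Phi_\kappa$ such that, for every $\alpha<\kappa$, the set $\{g:\alpha\notin\sigma(g)\}$ is a finite union of weakly wandering sets.*

**Proof.** If $G=\{g_1,g_2,\dots\}$ is countable, put $\sigma(g_n)=\{0,\dots,n\}$. The sets in question are finite, and singletons are weakly wandering.

Let $\kappa$ be uncountable and $G=\{g_\alpha:\alpha<\kappa\}$. We construct an increasing chain of subgroups $G_\alpha$, $\alpha<\kappa$, with $|G_\alpha|\le\max(|\alpha|,\aleph_0)$. Put $G_0=\{e\}$ and take unions at limit ordinals. Since $|G_\alpha|<\kappa$, we can choose a sequence of elements in distinct cosets of $G_\alpha$. Let $G_{\alpha+1}$ be generated by these elements, $g_\alpha$ and $G_\alpha$. The chain has union $G$, and each index $[G_{\alpha+1}:G_\alpha]$ is infinite.

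Let $T_\alpha$ be a set of representatives of the cosets $tG_\alpha$ contained in $G_{\alpha+1}\setminus G_\alpha$. Each $g\ne e$ lies in exactly one set $G_{\alpha+1}\setminus G_\alpha$, and is uniquely $th$ with $t\in T_\alpha$ and $h\in G_\alpha$. Repeating this with $h$, we get after finitely many steps a unique expression

$$g=t_1\cdots t_n,\qquad t_j\in T_{\alpha_j},\quad\alpha_1>\dots>\alpha_n.$$

Put $\sigma(g)=\{\alpha_1,\dots,\alpha_n\}$ and $\sigma(e)=\emptyset$.

Fix $\alpha$, and let $W$ be the set of those $w\in G$ for which all members of $\sigma(w)$ exceed $\alpha$. By uniqueness of the expression above, the map $(w,h)\mapsto wh$ is a bijection from $W\times G_{\alpha+1}$ onto $G$. Moreover, $\alpha\notin\sigma(wh)$ iff $h\in G_\alpha$. Hence

$$\{g:\alpha\notin\sigma(g)\}=WG_\alpha.$$

Choose $k_n\in G_{\alpha+1}$, $n\in\mathbb N$, with the cosets $G_\alpha k_n$ distinct. By the same bijection, the sets $WG_\alpha k_n$ are pairwise disjoint. □

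We can now answer the question of the Introduction. The implication (b)⇒(a) below is the averaging argument of [4].

**Theorem 3.2.** *Let $G$ be a cancellative semigroup, for instance a group, of infinite cardinality $\kappa$. The following are equivalent.*

*(a) Symmetrization holds on every vector space on which $G$ acts linearly.*

*(b) $G$ has an invariant $R$-mean.*

*(c) $G$ is right amenable and there is a $\kappa$-limit in $R$.*

*(d) $G$ is right amenable and $R$ is $\kappa$-compact.*

*Under these conditions, (a) and (b) also hold for every right amenable semigroup of cardinality at most $\kappa$.*

**Proof.** The equivalence of (a) and (b) will be proved for any semigroup.

(b)⇒(a). Let $L$ and $u_0$ satisfy (3) for an admissible pair, and put $f_x(g)=L(gx)$. Given $x$, there are $t>0$, $(x_1,y_1)\in A$ and $(x_2,y_2)\in B$ with $tx=x_1-x_2$. Invariance of $A$ and $B$ gives $f_x\le(y_1-y_2)/t$. The same argument applies to $-x$, so $f_x$ is order bounded. The map $L'(x)=m(f_x)$ is linear, and it is invariant because $f_{hx}=(f_x)_h$. We have $f_x\le y+u_0$ for $(x,y)\in A$ and $f_x\ge y+u_0$ for $(x,y)\in B$. So $L'$ satisfies (3).

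(a)⇒(b). Let $G$ act on $X=l_b(G,R)$ by $hf=f_h$, and put

$$A=\{(f,y)\in X\times R:f\le y\},\qquad B=\{(0,0)\}. \tag{4}$$

This pair is admissible, and evaluation at any point separates it. If $L$ separates it, then $u_0\le0$, so $L(f)\le y$ whenever $f\le y$. Thus $L$ is an $R$-mean, and by (a) it can be chosen invariant.

(c)⇔(d). We show that $R$ has a $\kappa$-limit iff it is $\kappa$-compact. Let $\Lambda$ be a $\kappa$-limit, and let $P_\alpha$, $\alpha<\kappa$, be polyhedral subsets of a box $Q$ with the finite intersection property. Choose $v(s)\in Q\cap\bigcap_{\alpha\in s}P_\alpha$ and apply $\Lambda$ to each coordinate. Every inequality defining $Q$ or $P_\alpha$ holds eventually for $v(s)$, so it holds for the resulting point.

Conversely, let $R$ be $\kappa$-compact. For each $x\in l_b(\Phi_\kappa,R)$ choose bounds $a_x\le x\le b_x$. The $R$-means on $\Phi_\kappa$ for which $\{s:\alpha\notin s\}$ is null form a polyhedral subset $P_\alpha$ of $\prod_x[a_x,b_x]$. Evaluation at $s$ belongs to $\bigcap_{\alpha\in s}P_\alpha$. So the $P_\alpha$ have a common point, which is a $\kappa$-limit.

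For the remaining implications we need the following fact.

*Claim. Let $m$ be an $R$-mean on a set partitioned into $E_1,E_2,\dots$. Suppose that $n\,m(u1_{E_k})\le u$ for all $n,k\in\mathbb N$ and $u\in R^+$. Then $R$ is Archimedean.*

Fix $u\in R^+$ and put $J=\{x:nx\le u\text{ for all }n\}$. Let $f=u/k$ on $E_k$, and let $w=m(f)$. Each $x\in J$ satisfies $x\le f$, and hence $x\le w$. For every $n$,

$$w\le\sum_{k\le n}m(u1_{E_k})+\frac un\le\frac{2u}n.$$

So $2w\in J$, which gives $2w\le w$. Thus $x\le w\le0$ for every $x\in J$, and the claim is proved.

(b)⇒(c). Fix $u\in R^+\setminus\{0\}$. On the subspace $\bigcup_n[-nu,nu]$, choose a real linear functional $\varphi$ dominated by the sublinear function $y\mapsto\inf\{t:y\le tu\}$. Then $\varphi$ is positive and $\varphi(u)=1$. So $f\mapsto\varphi(m(fu))$ is an invariant $\mathbb R$-mean, and $G$ is right amenable.

Every set $Gg$ has mean one, so any two such sets meet. By Ore's theorem, $G$ embeds in a group $\Gamma$ which it generates, and $|\Gamma|=\kappa$. The $R$-mean $f\mapsto m(f|_G)$ on $\Gamma$ is invariant under $G$, and hence under $\Gamma$. We may therefore assume that $G$ is a group.

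If the sets $Ek_1,Ek_2,\dots$ are pairwise disjoint, invariance gives

$$n\,m(u1_E)=m(u1_{Ek_1\cup\dots\cup Ek_n})\le u\qquad(u\in R^+). \tag{5}$$

Choose a countably infinite subgroup $H=\{h_1,h_2,\dots\}$ and a set $\Theta$ of representatives of the cosets $gH$. The sets

$$E_n=\Theta h_n,\qquad n\in\mathbb N, \tag{6}$$

are weakly wandering and partition $G$. By (5) and the claim, $R$ is Archimedean. Then (5) shows that every weakly wandering set is null. With $\sigma$ as in Theorem 3.1, the formula $\Lambda(x)=m(x\circ\sigma)$ defines a $\kappa$-limit.

(c)⇒(b), and the last assertion. Let $\Lambda$ be a $\kappa$-limit. Each set $\{s:|s|=k-1\}$ is null, so $R$ is Archimedean by the claim. Given any right amenable semigroup of cardinality at most $\kappa$, take $\nu_s$ as in (2) and define an $R$-mean by

$$m(f)=\Lambda\Big(s\mapsto\sum_g\nu_s(g)f(g)\Big).$$

If $a\le f\le b$, then

$$\pm\sum_g\nu_s(g)\big(f_h(g)-f(g)\big)\le\|\nu_sh-\nu_s\|_1\,(b-a). \tag{7}$$

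Hence $\pm(m(f_h)-m(f))\le(b-a)/n$ for all $n$, and $m$ is invariant. □

Next we show that these conditions stop becoming stronger once $\kappa$ reaches $|R|$. The device of fixing one unknown at a time comes from the theory of equationally compact algebras [14].

**Theorem 3.3.** *The following are equivalent.*

*(a) Some group of cardinality at least $|R|$ has an invariant $R$-mean.*

*(b) $R$ is $\kappa$-compact for every $\kappa$.*

*(c) Every right amenable semigroup has an invariant $R$-mean.*

**Proof.** Abelian groups are amenable and exist in every infinite cardinality. So (c) implies (a), and (b) implies (c) by Theorem 3.2.

Assume (a). By Theorem 3.2, $R$ is $|R|$-compact. Fix a box $Q$, and call a family of inequalities *consistent* iff each finite subfamily has a solution in $Q$. It is enough to solve every consistent family $\Sigma$ in $Q$. By Zorn's lemma we may assume that $\Sigma$ is maximal. We regard an equation as a pair of inequalities.

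Fix a coordinate $i$, and suppose that $\Sigma$ contains no equation $v_i=y$. By maximality, for each $y\in R$ there is a finite $F_y\subset\Sigma$ which has no solution in $Q$ with $v_i=y$. By $|R|$-compactness, $\bigcup_yF_y$ has a solution $v\in Q$. Taking $y=v_i$ gives a contradiction.

Thus $\Sigma$ contains an equation $v_i=y_i$ for every $i$. By consistency, $(y_i)$ belongs to $Q$ and satisfies each member of $\Sigma$. □

For Riesz spaces one might expect $\kappa$-compactness to be the same as Dedekind $\kappa$-completeness. The next theorem shows that it is strictly stronger. Part (b) uses a transfinite extension argument of the kind introduced by Lindenstrauss [15]. Obstructions at $\aleph_2$ caused by countable supports, related in spirit to (c), occur in [16].

**Theorem 3.4.** *Let $G$ denote an infinite group.*

*(a) If $R$ is a Riesz space and $G$ has an invariant $R$-mean, then $R$ is Dedekind $|G|$-complete. In particular, $R$ is Dedekind complete if $|G|\ge|R|$.*

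*(b) If $G$ is amenable, $|G|\le\kappa$, and $R$ is a Dedekind $\kappa$-complete Riesz space, then symmetrization holds on every $X$ with $\dim X\le\kappa^+$.*

*(c) For every $\kappa$ there is a Dedekind $\kappa$-complete Riesz space $R$ such that, for every $G$, symmetrization fails on some $X$ with $\dim X\le\max(\kappa^{++},|G|)$. In particular, no infinite group has an invariant $R$-mean.*

**Proof.** (a) Let $\Lambda$ be a $|G|$-limit, and let $(y_\alpha)_{\alpha<|G|}$ be bounded above. Put $x(s)=\bigvee_{\alpha\in s\cup\{0\}}y_\alpha$. Then $\Lambda(x)$ lies above each $y_\alpha$ and below each upper bound of the family. So it is the supremum.

(b) Let $L$ and $u_0$ satisfy (3) for an admissible pair. We have seen that each function $g\mapsto L(gx)$ is order bounded. With $\nu_s$ as in (2), define a sublinear map $p:X\to R$ by

$$p(x)=\bigwedge_{s\in\Phi_\kappa}\ \bigvee_{s'\supset s}\ \sum_g\nu_{s'}(g)L(gx).$$

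By (7), $p(\pm(hx-x))\le0$. Moreover, $p(x)\le y+u_0$ for $(x,y)\in A$, and $p(-x)\le-y-u_0$ for $(x,y)\in B$. Hence every linear $L'\le p$ is invariant and satisfies (3).

To construct $L'$, well-order a basis of $X$ in type at most $\kappa^+$. Suppose that $L'\le p$ has been defined on the span $W$ of the predecessors of a basis vector $e$. For $w,w'\in W$ we have

$$L'(w)-p(w-e)\le p(w'+e)-L'(w').$$

The rational span $W_0$ of those predecessors has cardinality at most $\kappa$. So

$$c=\bigvee_{w\in W_0}\big(L'(w)-p(w-e)\big)$$

exists, and $c\le p(w'+e)-L'(w')$ for all $w'\in W$.

Let $w=\sum_jt_je_j\in W$, and put $u=\sum_j(|p(e_j)|+|p(-e_j)|)$. Rational approximation of the $t_j$ gives $w_n\in W_0$ with $p(\pm(w-w_n))\le u/n$. Then $L'(w)-p(w-e)\le c+2u/n$ for all $n$, so $L'(w)-p(w-e)\le c$. Thus the choice $L'(e)=c$ preserves $L'\le p$, and the induction continues.

(c) We divide the proof into four steps.

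*Step 1: the space $R$.* For a nonempty compact Hausdorff space $K$, let $D(K)$ be the space of bounded real functions with the Baire property, modulo equality outside a meagre set. It is a nonzero Dedekind complete Riesz space, since the category algebra of $K$ is complete [17, §21]. Countable suprema in it are computed pointwise. If $K$ satisfies the countable chain condition, every supremum is attained on a countable subfamily, as one sees from the level sets at rational heights.

Put $\Xi=\kappa^{++}$, $T_S=\{0,1\}^{S\times\mathbb N}$ for $S\subset\Xi$, and $T=T_\Xi$. Let $\pi_S:T\to T_S$ be the projection. Let $\mathcal D$ be the ideal generated by $1$ in $\prod_KD(K)$, where $K$ ranges over all nonempty closed subsets of $T$. The coordinate functions $t\mapsto t(\xi,n)$ define elements $e_{\xi,n}\in\mathcal D$.

For $|S|\le\kappa$, let $R_S$ be the smallest Riesz subspace of $\mathcal D$ which contains $1$ and all $e_{\xi,n}$ with $\xi\in S$, and is closed under suprema in $\mathcal D$ of at most $\kappa$ elements. Put $R=\bigcup_SR_S$. Any $\kappa$ elements of $R$ lie in a single $R_S$. So $R$ is a Dedekind $\kappa$-complete Riesz space, in which these suprema are computed in $\mathcal D$.

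*Step 2: for each $F\in R_S$ there is $\varphi\in D(T_S)$ such that $F_K=\varphi\circ\pi_S$ for every $K$ for which $\pi_S:K\to T_S$ is open.*

For such a $K$, inverse images of nowhere dense sets are nowhere dense. So composition defines a Riesz homomorphism $D(T_S)\to D(K)$ which preserves countable suprema. It preserves all suprema, because $T_S$ satisfies the countable chain condition.

The elements $F$ with the stated property form a Riesz subspace containing the generators of $R_S$. If elements $F^i\le n\cdot1$ are represented by $\varphi^i$, their supremum is represented by $\bigvee_i(\varphi^i\wedge n)$. The assertion follows from the minimality of $R_S$.

*Step 3: there is no family $(F_\xi)_{\xi\in\Xi}$ in $R$ such that, for all distinct $\xi_1,\xi_2,\xi_3$ and all $N$,*

$$\bigwedge_{n\ge N}\sum_{j=1}^3e_{\xi_j,n}\ \le\ \sum_{j=1}^3F_{\xi_j}\ \le\ \bigvee_{n\ge N}\sum_{j=1}^3e_{\xi_j,n}. \tag{8}$$

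Suppose that there is one. Choose $S_\xi\ni\xi$ with $|S_\xi|\le\kappa$ and $F_\xi\in R_{S_\xi}$. Take subsets $\Xi_1,\Xi_2$ of $\Xi$ of cardinality $\kappa^+$, with $\Xi_2$ disjoint from $\bigcup_{\xi\in\Xi_1}S_\xi$. Choose successively

$$\xi_3\notin\bigcup_{\xi\in\Xi_1\cup\Xi_2}S_\xi,\qquad\xi_2\in\Xi_2\setminus S_{\xi_3},\qquad\xi_1\in\Xi_1\setminus(S_{\xi_2}\cup S_{\xi_3}).$$

Then $\xi_i\in S_{\xi_j}$ iff $i=j$. Write $\pi_j=\pi_{S_{\xi_j}}$, and let $\varphi_j$ represent $F_{\xi_j}$ as in Step 2.

By the Baire property, every nonempty open subset of $T_{S_{\xi_j}}$ contains a basic cylinder on which $\varphi_j$ is within $1/7$ of a constant, outside a meagre set. Applying this for $j=1,2,3$ in turn, we get a basic cylinder $C\subset T$ and real numbers $c_j$ with $|\varphi_j-c_j|\le1/7$ on a comeagre subset of $\pi_j(C)$.

Choose $N$ so that $C$ fixes no coordinate $(\xi,n)$ with $n\ge N$. For $b=0,1$, let $K_b$ be the set of those $t\in C$ such that, for every $n\ge N$, at most one of $t(\xi_1,n)$, $t(\xi_2,n)$, $t(\xi_3,n)$ differs from $b$.

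The set $K_b$ is a product of finite sets, with one four-point factor for each $n\ge N$. The map $\pi_j$ retains only the coordinate $(\xi_j,n)$ of this factor, and that coordinate takes both values. So $\pi_j:K_b\to\pi_j(C)$ is a product of surjections of finite discrete spaces, and hence is open. Since $\pi_j(C)$ is open, Step 2 gives

$$|(F_{\xi_j})_{K_b}-c_j|\le\tfrac17\qquad(j=1,2,3;\ b=0,1).$$

For $n\ge N$, the sum $\sum_je_{\xi_j,n}$ is at most $1$ on $K_0$ and at least $2$ on $K_1$. Hence (8) gives $2-\frac37\le c_1+c_2+c_3\le1+\frac37$, a contradiction.

*Step 4: failure of symmetrization.* Let $H$ and $E_n$ be as in (6). Define $f^\xi\in l_b(G,R)$ by $f^\xi=e_{\xi,n}$ on $E_n$. Let $X$ be the span of all right translates of the $f^\xi$. Then $\dim X\le\max(\kappa^{++},|G|)$. The pair (4), formed with this $X$, is admissible and is separated by an evaluation. Suppose that an invariant $L$ separates it. Then $L(f)\le y$ whenever $f\le y$.

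Let $f\in X$ satisfy $f\le y$ outside $E=\bigcup_{n<N}E_n$, and choose $u\ge0$ with $f\le y+u$. As $H$ is infinite, for every $r$ there are $k_1,\dots,k_r\in H$ with the finite sets $\{h_n:n<N\}k_i^{-1}$ pairwise disjoint. The sets $Ek_i^{-1}$ are then pairwise disjoint, so

$$\frac1r\sum_{i=1}^rf_{k_i}\le y+\frac ur.$$

By invariance, $L(f)\le y+u/r$ for all $r$, and hence $L(f)\le y$. Applying this to $\pm(f^{\xi_1}+f^{\xi_2}+f^{\xi_3})$, we see that the elements $F_\xi=L(f^\xi)$ satisfy (8). This contradicts Step 3. The last assertion follows from Theorem 3.2. □

**Remark 3.5.** (i) Every infinite $\kappa$ occurs as a threshold. Let $R$ consist of the bounded real functions on $\kappa^+$ which are constant outside a set of cardinality at most $\kappa$. Pointwise limits along an ultrafilter containing the tails of $\Phi_\kappa$ give a $\kappa$-limit. If a subset of $\kappa^+$ and its complement both have cardinality $\kappa^+$, the indicators of its points have no supremum in $R$. So an amenable group $G$ has an invariant $R$-mean iff $|G|\le\kappa$.

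(ii) By Tychonoff's theorem, the conditions of Theorem 3.3 hold if $R$ has a Hausdorff vector topology with a closed positive cone and compact order intervals. An example which is not a lattice is the space of bounded self-adjoint operators on a Hilbert space of dimension at least two.

(iii) Cancellativity cannot be omitted from Theorem 3.2. In a semigroup with zero, evaluation at zero is an invariant mean for every $R$ (compare [8, Remark 1.1]).

(iv) Admissibility must refer to the algebraic interior, rather than the relative one. Let $R=\mathbb R$, and let $\mathbb Z$ act on $\mathbb R^2$ by $n(x_1,x_2)=(x_1+nx_2,x_2)$. Put $A=\{((t,0),t):t\in\mathbb R\}$ and $B=\{((0,0),0)\}$. A functional $L$ separates this pair iff $L(1,0)=1$, while invariance forces $L(1,0)=0$. This example also shows that the relative interior hypothesis in [4, Theorem 3.4] has to be strengthened.

## 4. Applications

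We first consider the programs of [4, Section 4]. Let $X$ be ordered by a $G$-invariant convex cone $X^+$, and let $X_0\subset X$ be convex and $G$-invariant. Let $U:X_0\to X$ and $V:X_0\to R$ be convex, with $U(gx)=gU(x)$ and $V(gx)=V(x)$. We call the problem of minimizing $V$ subject to $U\le0$ *regular* iff $0\in(U(X_0)+X^+)^{(0)}$. A *multiplier* at a feasible point $x_0$ is a positive linear map $L:X\to R$ with

$$V(x)+L(U(x))\ge V(x_0)\qquad\text{for all }x\in X_0. \tag{9}$$

**Theorem 4.1.** *Let $G$ be an infinite cancellative semigroup. The following are equivalent.*

*(a) Every regular program which has a multiplier at a feasible point has an invariant multiplier there.*

*(b) $G$ is right amenable and $R$ is $|G|$-compact.*

**Proof.** Assume (b). Let $m$ be an invariant $R$-mean, given by Theorem 3.2, and let $L$ be a multiplier at $x_0$. Then $-L$ separates the admissible pair

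$$A=\{(U(x)+z,\,V(x)-V(x_0)):x\in X_0,\ z\in X^+\},\qquad B=\{(0,0)\}.$$

As in Theorem 3.2, $L'(x)=m(g\mapsto L(gx))$ is well defined, linear and invariant. It is positive because $X^+$ is invariant. Writing (9) at $gx$ and applying $m$, we get (9) for $L'$.

Conversely, take $X=l_b(G,R)$ with its pointwise order, and let $X_0$ consist of the constant functions $\boldsymbol y$. Put $U(\boldsymbol y)=-\boldsymbol y$, $V(\boldsymbol y)=y$ and $x_0=0$. Then $U(X_0)+X^+=X$, and the multipliers at $x_0$ are exactly the $R$-means on $G$. Evaluations are such means. So (a) gives an invariant $R$-mean, and Theorem 3.2 yields (b). □

Now let $Y$ be a Banach space with density character $\operatorname{dens}Y$. An *invariant $\lambda$-mean* on $G$ with values in $Y$ is a linear map $M:\ell_\infty(G,Y)\to Y$ of norm at most $\lambda$ which sends constants to their values and satisfies $M(f_h)=M(f)$. If $Y$ is the range of a projection of norm at most $\lambda$ in $Y^{**}$, such means exist on all amenable semigroups [6].

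For the converse we use the principle of local reflexivity [18]: for every finite-dimensional $Z\subset Y^{**}$ and $\varepsilon>0$, there is a linear map $Z\to Y$ of norm at most $1+\varepsilon$ which fixes $Z\cap Y$.

**Theorem 4.2.** *Let $G$ be a subsemigroup of a group, with $|G|=\kappa$ infinite. Suppose that $G$ has an invariant $\lambda$-mean with values in $Y$.*

*(a) Every right amenable semigroup of cardinality at most $\kappa$ has such a mean.*

*(b) If $\kappa\ge\operatorname{dens}Y^{**}$, there is a projection of $Y^{**}$ onto $Y$ of norm at most $\lambda$.*

*(c) If $\lambda=1$, the conclusion of (b) holds whenever $\kappa\ge\operatorname{dens}Y$.*

**Proof.** As in Theorem 3.2, we may replace $G$ by the group which it generates. If $f$ is supported on a weakly wandering set, adding $n$ disjointly supported translates gives $n\|M(f)\|\le\lambda\|f\|$. So $M(f)=0$ (compare [8, Lemma 2.1]). By Theorem 3.1, the map $\Lambda(x)=M(x\circ\sigma)$ on $\ell_\infty(\Phi_\kappa,Y)$ vanishes on nets which are eventually zero. It sends constants to their values, and

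$$\|\Lambda(x)\|\le\lambda\limsup_s\|x(s)\|. \tag{10}$$

(a) By (2) and (10), the map $f\mapsto\Lambda(s\mapsto\sum_g\nu_s(g)f(g))$ is an invariant $\lambda$-mean.

(b) We use local reflexivity as in [6-8]. Let $\{z_\alpha:\alpha<\kappa\}$ be dense in $Y^{**}$ and contain a dense subset of $Y$. Put $Z_s=\operatorname{span}\{z_\alpha:\alpha\in s\}$. Choose linear maps $T_s:Z_s\to Y$ which fix $Z_s\cap Y$ and have norm at most $1+1/(1+|s|)$, and set $T_sz=0$ for $z\notin Z_s$. By (10), the map $Pz=\Lambda(s\mapsto T_sz)$ is linear on $\bigcup_sZ_s$, has norm at most $\lambda$, and fixes a dense subset of $Y$. Its continuous extension is the required projection.

(c) We adapt the proof of Theorem 3.3. Consider unknowns $v_z\in Y$, indexed by $z\in Y^{**}$, and conditions of the form

$$\|t_1v_{z_1}+\dots+t_nv_{z_n}-y\|\le r\qquad(t_j\in\mathbb R,\ y\in Y,\ r\ge0).$$

Call a family of conditions *consistent* iff, for every $\varepsilon>0$, each finite subfamily has a solution after every $r$ is replaced by $r+\varepsilon$. By local reflexivity, the family

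$$\|v_z\|\le\|z\|,\qquad v_{tz+t'z'}=tv_z+t'v_{z'},\qquad v_y=y\quad(y\in Y) \tag{11}$$

is consistent. Extend it to a maximal consistent family $\Sigma$.

First, every subfamily $\{C_\alpha:\alpha<\kappa\}$ of $\Sigma$ has an exact solution. For $s\in\Phi_\kappa$, take the conditions $C_\alpha$, $\alpha\in s$, together with the bounds $\|v_z\|\le\|z\|$ for the unknowns occurring in them. Solve these with $\varepsilon=1/(1+|s|)$, and set all other unknowns equal to zero. Each resulting net $(v_z(s))_s$ is bounded. By (10) with $\lambda=1$, the elements $\Lambda(s\mapsto v_z(s))$ satisfy every $C_\alpha$.

Now fix $z$. For finite $F\subset\Sigma$, let $D_F\subset Y$ be the closure of the set of values of $v_z$ in exact solutions of $F$. Suppose that $\bigcap_FD_F=\emptyset$. Since $Y$ has a base of cardinality at most $\kappa$, some family of at most $\kappa$ of the $D_F$ already has empty intersection. But the union of the corresponding sets $F$ has an exact solution, a contradiction.

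Choose $y_z\in\bigcap_FD_F$. Adding the condition $\|v_z-y_z\|\le0$ to $\Sigma$ preserves consistency, so this condition belongs to $\Sigma$. This holds for every $z$. Apply consistency to any member of $\Sigma$ together with these conditions for its unknowns, and let $\varepsilon\to0$. It follows that $(y_z)$ satisfies every member of $\Sigma$. By (11), $z\mapsto y_z$ is a linear projection onto $Y$ of norm at most one. □

**Remark 4.3.** With $G=(\mathbb N,+)$, part (c) shows that every separable Banach space with a norm-one vector-valued Banach limit is 1-complemented in its bidual. Goucher and Kania [8, Section 3.1] ask whether an invariant mean on a countably infinite amenable group makes a separable space complemented in its bidual. Part (c) answers this positively for means of norm one. For $\lambda>1$ we do not settle their question, but part (a) reduces it to $G=\mathbb Z$.

## 5. Conclusions

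For an infinite amenable group, the passage from a separating operator to an invariant one, under the algebraic interior condition, depends only on the range and on the cardinality of the group. The reason is that an invariant mean on any group of infinite cardinality $\kappa$ induces a limit along the finite subsets of $\kappa$. The exact requirement on the range is $\kappa$-compactness, which for Riesz spaces is strictly stronger than Dedekind $\kappa$-completeness. The same construction applies to invariant multipliers of regular programs and to invariant means with values in Banach spaces.
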